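\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Multiple Neural Operators Learn Exponentially Faster\\ than Concatenated DeepONets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multiple Neural Operators (MNO) architecture and the DeepONet that concatenates the task descriptor with the input function have essentially the same known worst-case rates, yet MNO performs much better in experiments. We prove that gradient training separates them exponentially. In the infinite-width lazy regime, a concatenated ReLU DeepONet trained on $n$ samples is, up to an error $1/n$, a low-degree polynomial in the descriptor, whatever the target and the training time. The degree is governed by small-ball probabilities of the input law and is $n^{o(1)}$ for infinite-dimensional inputs. Concatenation can therefore obey a power law only on families that are infinitely smooth in the descriptor. MNO obeys a power law on every H\"older family whose individual tasks do. For the advection equation with inputs of regularity $s$, the concatenated model has error of exact order $(\log n)^{-2s(s+1)}$, against $n^{-\theta}$ for MNO. Reweighting the two inputs does not remove the gap in general. We also prove an exponential separation in training time at finite width, with all layers trained by population gradient flow from a zero read-out.
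\end{abstract}

\section{Introduction}

Multi-task operator learning seeks one model for a whole family of operators,
\[
G:W\longrightarrow\{G[\alpha]:U\to V\}_{\alpha\in W},
\]
where the descriptor $\alpha$ identifies the task, for instance through the coefficients of a PDE. Every such model must combine $\alpha$ with the input function $u$. The simplest choice is to concatenate them and pass the result to a DeepONet \cite{Lu}. The Multiple Neural Operators architecture \cite{WSZS} instead processes them in separate subnetworks and multiplies the outputs.

Weihs and Schaeffer \cite{WS} compared these designs on Lipschitz classes. They obtained essentially the same approximation and generalization bounds for both, and concluded that multi-task learning obeys the scaling laws of single operator learning. They also observed that this theory cannot account for the experiments of \cite[Section 5]{WSZS}, in which MNO is more accurate by orders of magnitude, and they left the source of this advantage open.

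We prove that MNO has an exponential advantage which is created by training. It appears already for the linear advection equation, which both architectures can represent with polynomially many parameters. In the infinite-width lazy regime, the principle that multi-task learning inherits a power law from its tasks is true for MNO and false for the concatenated model.

The mechanism is specific to function-valued inputs. An isotropically initialized first layer treats $(\alpha,u)$ as a single point of a Hilbert space. Features that resolve fine scales in $\alpha$ are then also localized in $u$. A small ball in a function space has superpolynomially small probability, so these features receive almost no training signal. In MNO the scales in $\alpha$ and in $u$ are independent.

\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{A resolution barrier for concatenation.}
Theorem \ref{thm:barrier} shows that a lazily trained concatenated DeepONet of any depth is within $1/n$ of a polynomial in $\alpha$. Its degree is bounded in terms of a small-ball functional of the input law. For infinite-dimensional inputs, a power law forces $\alpha\mapsto G[\alpha]$ to be $C^\infty$ (Corollary \ref{cor:smooth}).

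\item \textbf{Power laws for MNO.}
Theorem \ref{thm:mno} shows that lazily trained MNO obeys a power law whenever the individual tasks do and $\alpha\mapsto G[\alpha]$ is H\"older continuous.

\item \textbf{Sharp rates on a PDE.}
For advection, Theorem \ref{thm:advection} gives matching upper and lower bounds of order $(\log n)^{-2s(s+1)}$ for concatenation. The degree in the barrier is thus optimal up to a constant. Theorem \ref{thm:weights} gives a family on which the gap persists for every relative weighting of $\alpha$ and $u$.

\item \textbf{A separation at finite width.}
Theorem \ref{thm:finite} treats advection over a time horizon $\omega$, without linearizing the dynamics. MNO learns it in time polynomial in $\omega$. Concatenation needs time $\exp(\omega^{\Omega(1)})$, for all subexponential widths, initialization scales and learning rates.
\end{enumerate}

\begin{table}[h]
\centering\small
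\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\toprule
& \textbf{MNO} & \textbf{Concatenated DeepONet}\\
\midrule
Parameters sufficient for error $\eps$ & $\eps^{-O(1)}$ & $\eps^{-O(1)}$\\
Error after lazy training on $n$ samples & $\lesssim n^{-\theta}$ & $\asymp(\log n)^{-2s(s+1)}$\\
Finite-width training time for horizon $\omega$ & $\le\omega^{O(1)}$ & $\ge\exp(c\,\omega^{1/(4s+2)})$\\
\bottomrule
\end{tabular}
\caption{The two architectures on the advection equation.}
\end{table}

\subsection{Related Works}

\paragraph{Multiple operator learning.}
Approximation and generalization bounds for MNO are proved in \cite{WSZS,WSgen,WS}, and for related multi-input models in \cite{MIONet,YZZLL}. The lower bounds of \cite{WS} extend those of \cite{LS}. These works study network size or exact empirical risk minimizers. Kernel methods for the same problem are developed in \cite{WLSS}. We know of no earlier superpolynomial advantage of MNO over concatenation.

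\paragraph{Multiplicative conditioning.}
Expressivity advantages of multiplicative conditioning are studied in \cite{Jay,GW}. Product kernels arise in the infinite-width limits of hypernetworks \cite{LGWY} and DeepONets \cite{WWP}.

\paragraph{Lower bounds for kernels and for gradient descent.}
The closest predecessors of our barrier are \cite{GMMM,DWY,WL}. They show that rotation-invariant kernels, or models of them, learn only polynomials of bounded degree when the effective dimension of the data grows like a power of $n$. In operator learning the input law is fixed and has bounded effective dimension, so those results do not apply. The degree now grows with $n$, and we determine how fast. Small-ball probabilities are a classical cause of logarithmic minimax rates in functional regression \cite{Mas}, but our targets are learnable at algebraic rates.

The finite-width theorem follows the idea that gradient methods stall when symmetry hides the target at initialization \cite{Shamir,ABA,ACHM}. Our input law is far from rotation invariant, so we replace the symmetry argument by a Fourier estimate for Gram matrices. The power series of ReLU kernels come from \cite{DFS,BM}. The smoothness estimate in Lemma \ref{lem:relu} is a crude form of a result of \cite{Bach}, and our use of rescaled Gaussian kernels is in the spirit of \cite{VZ}.

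\paragraph{Organization of the paper.}
Section \ref{sec:back} fixes the setting and Section \ref{sec:main} states the results. All proofs are in the Appendix.

\section{Background}\label{sec:back}

\subsection{General Notation}

Constants $c,C>0$ may change from line to line. They do not depend on sample sizes, training times, or the dimension of the encoded input. For a positive semidefinite kernel $K$, we write $\|\cdot\|_K$ for the norm of its reproducing kernel Hilbert space (RKHS). We write $K\preceq K'$ if $K'-K$ is positive semidefinite. We use two standard facts \cite{Aron}: $K\preceq K'$ implies $\|f\|_{K'}\le\|f\|_K$, and $\|fg\|_{KK'}\le\|f\|_K\|g\|_{K'}$. Complex-valued functions are treated through their real and imaginary parts.

\subsection{Assumptions}

\begin{enumerate}[label=\textbf{S.\arabic*}]
\item\label{S1} The descriptor $\alpha\sim\mu_\alpha$ and the input $u\sim\mu_u$ take values in separable Hilbert spaces. The measure $\mu_x$ is uniform on a cube $\Omega_V\subset\R^{d_V}$. The encoders $M_W,M_U$ are linear maps into Hilbert spaces, with $|M_W\alpha|,|M_Uu|\le B$ almost surely. The target is measurable and $|G[\alpha][u](x)|\le\beta_V$.
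\item\label{S2} The descriptor lies in $[-1,1]^m$, and $M_W=\Lambda_WI$ with $0<\Lambda_W\le1$.
\end{enumerate}
Assumption \ref{S1} is in force throughout. Unless stated otherwise the encoders are the identity, which for functions is the limit of fine discretization. We write $\|\cdot\|$ for the norm of $L^2(\mu_\alpha\otimes\mu_u\otimes\mu_x)$ and define the error by $\cR(f)=\|f-G\|^2$.

\subsection{Architectures and Training Data}

Following \cite{WS}, we use the general separable forms of the two architectures:
\begin{align}
\mathrm{MNO}[\alpha][u](x)&=\sum_{p=1}^P\sum_{k=1}^H\sum_{\ell=1}^N\Theta_{pk\ell}\,l_p(M_W\alpha)\,b_k(M_Uu)\,\tau_\ell(x),\label{eq:mno}\\
\mathrm{DeepONet}_{\rm C}[\alpha][u](x)&=\sum_{k=1}^H\sum_{\ell=1}^N\Theta_{k\ell}\,b_k(M_W\alpha,M_Uu)\,\tau_\ell(x).\label{eq:cat}
\end{align}
The vectors $l,b,\tau$ are outputs of fully connected ReLU networks, and we call $\Theta$ the core. Deleting $l$ from \eqref{eq:mno} gives the single-task DeepONet.

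The data are sampled hierarchically as in \cite{WSgen,WS}. We draw $n_\alpha$ descriptors, then $n_u$ inputs per descriptor, then $n_x$ points per input, all independently. Each label is the value of $G$ plus independent centered sub-Gaussian noise with variance proxy $\sigma^2\ge0$. There are $n=n_\alpha n_un_x$ labels, and $\cR_n(f)$ denotes the mean squared residual on them.

\subsection{Lazy Training}

Let $\kappa_0(\rho)=1-\pi^{-1}\arccos\rho$ and $\kappa_1(\rho)=\rho\kappa_0(\rho)+\pi^{-1}\sqrt{1-\rho^2}$. Both have nonnegative Taylor coefficients that sum to one.

\begin{definition}[ReLU Kernels]
Fix a depth $D\ge1$ and a bias level $\varsigma\ge0$. For $z,z'$ in a Hilbert space, let $r_d=(1+|z|^2+d\varsigma^2)^{1/2}$, and define $r_d'$ from $z'$ in the same way. Set $\Sigma_0=\Xi_0=1+\langle z,z'\rangle$ and
\begin{equation}\label{eq:rec}
\rho_d=\frac{\Sigma_d}{r_dr_d'},\qquad \Sigma_{d+1}=\varsigma^2+r_dr_d'\,\kappa_1(\rho_d),\qquad \Xi_{d+1}=\Sigma_{d+1}+\kappa_0(\rho_d)\,\Xi_d .
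\end{equation}
Then $\Sigma=\Sigma_D$ is the conjugate kernel and $\Xi=\Xi_D$ is the neural tangent kernel of a ReLU network with $D$ hidden layers \cite{DFS,JGH,BM}. Note that $\Sigma\preceq\Xi$.
\end{definition}

\begin{definition}[Lazily Trained Model]
A \emph{lazy kernel} $K$ for an architecture is a finite sum, with positive weights, of products that have one factor for each subnetwork. Each factor is the kernel $\Sigma$ or $\Xi$ of that subnetwork. The \emph{lazily trained model} $f_T$, $T\in[0,\infty]$, solves
\[
\dot f_T=-\tfrac12\nabla\cR_n(f_T),\qquad f_0=0,
\]
where the gradient is taken in the RKHS of $K$.
\end{definition}

This is the usual infinite-width description of gradient training, with the initial output set to zero \cite{JGH,COB,WWP}. Training only the core gives the product of the conjugate kernels. Training a subnetwork adds a term containing its tangent kernel. The single-task kernel associated with an MNO is obtained by deleting the factor in $\alpha$ from each product.

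We say that a model \emph{obeys a power law} on a target if, for $n$ independent samples, there are stopping times $T_n$ and constants $C,\theta>0$ with $\E\cR(f_{T_n})\le Cn^{-\theta}$.

\section{Main Results}\label{sec:main}

\subsection{A Resolution Barrier for Concatenation}

Let $\Pi_k$ be the orthogonal projection onto the functions that are polynomials of total degree at most $k$ in $\alpha$, with arbitrary dependence on $(u,x)$. Define
\[
\cE_k(G)=\|(I-\Pi_k)G\|,\qquad \Psi(L)=\E\exp\big(-L\,|M_Uu-M_Uu'|^2\big),
\]
where $u,u'\sim\mu_u$ are independent. The function $\Psi$ measures how often two inputs are close.

\begin{theorem}[Resolution Barrier]\label{thm:barrier}
Assume \ref{S2}, and let $f_T$ be a lazily trained concatenated DeepONet. There is a constant $A$ with the following property. Let $n\ge3$, let $L\ge\log n$ satisfy $\Psi(L)\le n^{-A}$, and put
\[
k=\big\lceil A\sqrt{L\log(nL)}\,\big\rceil .
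\]
With probability at least $1-A/n$, for all $T\in[0,\infty]$,
\[
\|(I-\Pi_k)f_T\|\le\frac1n,\qquad\text{and hence}\qquad \cR(f_T)^{1/2}\ge\cE_k(G)-\frac1n .
\]
The constant $A$ depends only on $m,\Omega_V,B,\beta_V,\sigma$ and on the depths, bias levels and weights in the lazy kernel. The event does not depend on the encoders.
\end{theorem}

Call the input law \emph{infinite-dimensional} if $\Psi(L)=O(L^{-N})$ for every $N$. This holds if $M_Uu$ has orthogonal projections of arbitrarily large finite dimension with bounded densities. In that case one can take $k=n^{o(1)}$.

\begin{corollary}[Power Laws Force Smoothness]\label{cor:smooth}
Assume \ref{S2} and an infinite-dimensional input law. If a lazily trained concatenated DeepONet obeys a power law on $G$, then $\cE_k(G)=O(k^{-N})$ for every $N$. In particular, $\alpha\mapsto G[\alpha]\in L^2(\mu_u\otimes\mu_x)$ agrees almost everywhere with a $C^\infty$ map on every cube where $\mu_\alpha$ has a density bounded below.
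\end{corollary}

\begin{remark}[Other Optimizers]
The proof uses the training procedure only through the bound $\|f_T\|_K\le n^{O(1)}$. It therefore applies to ridge regression, to gradient descent with a stable step size, and to any method whose output has polynomial RKHS norm.
\end{remark}

\subsection{Power Laws for MNO}

\begin{theorem}[MNO Inherits Single-Task Power Laws]\label{thm:mno}
Assume \ref{S2} with $\Lambda_W=1$, and suppose that:
\begin{enumerate}[label=(\roman*)]
\item $\alpha\mapsto G[\alpha]\in L^2(\mu_u\otimes\mu_x)$ is H\"older continuous on $[-1,1]^m$;
\item the associated single-task DeepONet obeys a power law on each $G[\alpha]$, with constants independent of $\alpha$.
\end{enumerate}
Then there are $C,\theta>0$ such that the lazily trained MNO with $T=n_\alpha^{1/4}$ satisfies
\[
\E\cR(f_T)\le Cn_\alpha^{-\theta}\qquad\text{for all }n_\alpha,n_u,n_x\ge1 .
\]
Condition (ii) holds if $M_U=I$, the $G[\alpha]$ are uniformly bounded linear operators into $L^2(\mu_x)$, and the outputs $G[\alpha][u]$ are uniformly Lipschitz for $\mu_u$-almost every $u$.
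\end{theorem}

Suppose that the inputs are infinite-dimensional and the descriptor is uniform on $[-1,1]^m$. Then \emph{every} family that satisfies (i) and (ii) but is not $C^\infty$ in $\alpha$ separates the two architectures: MNO obeys a power law on it and concatenation does not. We have not optimized $\theta$.

\subsection{Sharp Rates for the Advection Equation}\label{sec:advection}

Let $\Omega_V=[-\pi,\pi]$ and $s>1/2$. The inputs are the periodic random functions in $L^2(\mu_x)$ given by
\begin{equation}\label{eq:field}
u(x)=\sum_{j\ge1}j^{-s-1/2}(\xi_{j,1}\cos jx+\xi_{j,2}\sin jx)=\sum_{j\ne0}u_je^{\ii jx},
\end{equation}
with independent $\xi_{j,1},\xi_{j,2}$ uniform on $[-1,1]$. The speed $\alpha\in[-1,1]$ has density $p(\alpha)\propto\exp(-1/(1-\alpha^2))$. The solution of $\partial_tv+\alpha\partial_xv=0$, $v(0)=u$, at time $\omega$ is
\[
G^\omega[\alpha][u](x)=u(x-\omega\alpha)=\sum_{j\neq0}u_j\,e^{-\ii j\omega\alpha}e^{\ii jx}.
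\]
For $s>3/2$, the inputs and outputs lie in bounded Lipschitz classes of the kind used in \cite{WS}. Let $P_q$ be the projection onto the frequencies $|j|\le q$, with $P_\infty=I$.

\begin{theorem}[Exponential Separation in Sample Complexity]\label{thm:advection}
Let $G=G^1$, and let all models be lazily trained. For large $n_\alpha$ the following hold.
\begin{enumerate}
\item With probability at least $1-C/n$, the concatenated DeepONet satisfies
\[
\cR(f_T)\ge c\,\Lambda^{-2s}(\log n)^{-2s(s+1)}
\]
for all $T\in[0,\infty]$ and all encoders $M_U=\Lambda^{-1}P_q$ with $q\le\infty$ and $1\le\Lambda\le n^{1/(2s)}$.
\item With $M_U=I$ and $T=n_\alpha^{1/4}$, it satisfies $\E\cR(f_T)\le C(\log n_\alpha)^{-2s(s+1)}$.
\item With $M_U=I$ and $T=n_\alpha^{1/4}$, MNO satisfies $\E\cR(f_T)\le Cn_\alpha^{-\theta}$ for some $\theta>0$. The single-task DeepONet obeys a power law on each $G[\alpha]$.
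\end{enumerate}
\end{theorem}

With $M_U=I$, the first two parts match whenever $n$ is polynomial in $n_\alpha$. Error $\eps$ then costs concatenation $\exp(\Theta(\eps^{-1/(2s(s+1))}))$ samples, whereas polynomially many suffice for MNO.

\begin{remark}[The Gap Is Not One of Expressivity]
Truncate the series for $G^1$ at $|j|\le\eps^{-1/(2s)}$. Each remaining term is a smooth function of at most three encoded coordinates times a smooth function of $x$, with polynomially bounded derivatives. ReLU networks of polynomial size approximate such functions \cite{Yar}. Both architectures therefore reach error $O(\eps)$ with $\eps^{-O(1)}$ parameters.
\end{remark}

Part 1 leaves open that damping $u$ by a power of $n$ could repair concatenation. This fails once the data mix low-dimensional and infinite-dimensional instances of both arguments. Let $\nu$ be the equal mixture of two laws on $L^2(\mu_x)$: constant functions whose value has density $p$, and functions $3+u$ with $u$ as in \eqref{eq:field}. Write $\bar u$ for the mean of $u$, take $\mu_\alpha=\mu_u=\nu$, and set
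\begin{equation}\label{eq:cross}
G[\alpha][u](x)=(u-\bar u)(x-\bar\alpha)+(\alpha-\bar\alpha)(x-\bar u).
\end{equation}
Each profile is advected by the mean of the other.

\begin{theorem}[Reweighting Does Not Remove the Gap]\label{thm:weights}
For the target \eqref{eq:cross}, the lazily trained MNO with $T=n_\alpha^{1/4}$ satisfies $\E\cR(f_T)\le Cn_\alpha^{-\theta}$ for some $\theta>0$. For large $n$, with probability at least $1-C/n$, the lazily trained concatenated DeepONet satisfies
\[
\cR(f_T)\ge c(\log n)^{-2s(s+1)}
\]
for all $T\in[0,\infty]$ and all branch inputs $(\Lambda_W\alpha,\Lambda_Uu)$ with positive weights and $\max\{\Lambda_W,\Lambda_U\}=1$.
\end{theorem}

\subsection{A Separation at Finite Width}

We now consider finite networks and their full nonlinear dynamics on the population error $\cR$. The target is $G^\omega$, with the laws of Section \ref{sec:advection} and the encoders $M_W=I$ and $M_U=P_q$. Let $\vartheta$ be the vector of all parameters.

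A \emph{gradient flow with learning rates at most $M$} is an absolutely continuous curve with $\dot\vartheta_t=-\eta_t\nabla\cR(\vartheta_t)$, along which the chain rule holds. Here $\eta_t$ is diagonal with entries in $[0,M]$, and $\nabla\cR$ is any subgradient at a kink. The core starts at $\Theta=0$.

\begin{theorem}[Exponential Separation in Training Time]\label{thm:finite}
Fix $s>1/2$ and a depth bound $D$, and let $\gamma=1/(4s+2)$. There are $c,C>0$ such that the following hold for large $\omega$, with $M=\exp(c\,\omega^\gamma)$.
\begin{enumerate}
\item Consider any concatenated DeepONet whose subnetworks have at most $D$ layers, with widths and $q$ at most $M$. Initialize their weights and biases as independent centered Gaussians with standard deviations in $[M^{-1},M]$. The weights of the first branch layer share one standard deviation. With probability at least $1-C/M$, every gradient flow with learning rates at most $M$ satisfies
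\[
\cR(\vartheta_t)\ge c\,\omega^{-1/2}\qquad\text{for all }t\le M .
\]
If $q\ge\omega^\gamma$, then even $\cR(\vartheta_t)\ge\|G^\omega\|^2-1/M$ for all $t\le M$.
\item There is an MNO with one hidden layer per subnetwork, standard Gaussian hidden parameters, and widths and $q$ at most $\omega^C$, with the following property. With probability at least $1-C/\omega$, every gradient flow with all learning rates equal to one satisfies $\cR(\vartheta_t)\le\omega^{-1}$ for $t\ge\omega^C$.
\end{enumerate}
\end{theorem}

Layerwise multipliers can be absorbed into the variances and learning rates. Part 1 therefore covers the standard, tangent and mean-field parametrizations alike.

\section{Conclusion}

Gradient training distinguishes MNO from concatenation, although the worst-case bounds of \cite{WS} do not. In the lazy regime, MNO carries power laws from single tasks to H\"older families. A concatenated model resolves the descriptor only up to a degree set by small-ball probabilities of the inputs, and this yields sharp logarithmic rates for advection. At finite width, the same problem gives an exponential gap in training time.

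The scope of the results is as follows. The sample complexity bounds concern the lazy regime. The finite-width bound concerns population gradient flow from a zero core, and we make no claim about stochastic or adaptive optimizers at finite width. Encoders that amplify selected directions by growing factors, and nonlinear embeddings of the descriptor, are not covered. Finally, the theorems are asymptotic and do not quantify the particular experiments of \cite{WSZS}. It remains open whether feature learning overcomes the barrier on a fixed family with low-frequency content.

\appendix
\section*{Appendix}

For $z$ in a Hilbert space $Z$, let $\hat z=(1,z)/r_0$, a unit vector in $\R\oplus Z$. Thus $\rho_0=\langle\hat z,\hat z'\rangle$. Let $\cG_t$ be the RKHS of the Gaussian kernel $e^{-t|v-v'|^2/2}$. It is multiplicative over orthogonal decompositions of the underlying space. On $\R^d$,
\begin{equation}\label{eq:gauss}
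\|F\|_{\cG_t}^2=c_d\,t^{d/2}\int|\mathcal FF(\xi)|^2e^{|\xi|^2/(2t)}\,d\xi,
\end{equation}
where $\mathcal F$ is the Fourier transform.

\section{ReLU Kernels and Lazy Training}

\begin{lemma}[Functions of Small Norm]\label{lem:relu}
Let $a\in\R\oplus Z$.
\begin{enumerate}[label=(\alph*)]
\item The affine function $\langle a,(1,z)\rangle$ has $\Sigma$-norm at most $C|a|$.
\item If $t\ge1$ and $F\in\cG_t$ is odd, then $\langle a,(1,z)\rangle F(\hat z)$ has $\Sigma$-norm at most $Ct^{3/2}|a|\,\|F\|_{\cG_t}$.
\item On a fixed cube in $Z=\R^m$, we have $\|f\|_\Sigma\le C\|f\|_{C^{m+4}(\R^m)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The linear coefficient of $\kappa_1$ is $1/2$, so $\Sigma_{d+1}\succeq\Sigma_d/2$. This gives (a), and also $\Sigma\succeq c\,r_0r_0'\kappa_1(\rho_0)$.

Since $\kappa_1''(\rho)=\pi^{-1}(1-\rho^2)^{-1/2}$, the coefficient of $\rho^\ell$ in $\kappa_1$ is at least $c(1+\ell)^{-3}$ for even $\ell$. The third moment of the Poisson law gives $e^{-t}t^\ell/\ell!\le Ct^3(2+\ell)^{-3}$. Comparing coefficients,
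\[
\Sigma_0\cdot e^{-t}\sinh(t\rho_0)=r_0r_0'\rho_0\,e^{-t}\sinh(t\rho_0)\preceq Ct^3\,\Sigma .
\]
The odd functions in $\cG_t$ form an RKHS whose kernel on the unit sphere is $e^{-t}\sinh(t\rho_0)$. This proves (b).

For (c), write $v=(v_0,v')$ and set $F(v)=\psi(v)f(v'/v_0)$. Here $\psi$ is smooth, odd, compactly supported in $\{v_0\ne0\}$, and equal to one at every $\hat z$ with $z$ in the cube. Then $F$ is odd, $F(\hat z)=f(z)$, and $\|F\|_{H^{m+4}}\le C\|f\|_{C^{m+4}}$. Split $F=\sum_{i\ge0}F_i$ into the frequency ranges $|\xi|\le1$ and $2^{i-1}<|\xi|\le2^i$. Apply (b) and \eqref{eq:gauss} to $F_i$, with $t=4^i$ and $a=(1,0)$. This gives
\[
\|f\|_\Sigma\le C\sum_{i\ge0}2^{3i+i(m+1)/2}\|F_i\|_{L^2}\le C\|F\|_{H^{m+4}}.\qedhere
\]
\end{proof}

Every lazy kernel dominates a multiple of the product of the conjugate kernels. Lemma \ref{lem:relu} therefore bounds the $K$-norms of product functions.

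\begin{lemma}[Training and Approximation]\label{lem:train}
Let $K$ be a lazy kernel for any of the three architectures.
\begin{enumerate}[label=(\alph*)]
\item There is $A_0$ such that, for $n\ge3$, with probability at least $1-C/n$ we have $\|f_T\|_K\le n^{A_0}$ for all $T\in[0,\infty]$. The event does not depend on the encoders.
\item If $T=n_\alpha^{1/4}$ and $\|f^*\|_K\le n_\alpha^{1/16}$ for a deterministic $f^*$, then $\E\cR(f_T)\le\cR(f^*)+Cn_\alpha^{-1/8}$.
\end{enumerate}
For a single task with $n$ independent samples, read $n_\alpha=n$.
\end{lemma}

\begin{proof}
Let $\phi_i$ be the kernel section at the $i$th data point and $w_i$ its label. Put $S_n=\frac1n\sum_i\phi_i\otimes\phi_i$ and $g_n=\frac1n\sum_iw_i\phi_i$. The flow is $\dot f_T=g_n-S_nf_T$.

(a) With probability at least $1-C/n$, the evaluation points $x_i$ are $n^{-3}$-separated and $\max_i|w_i|\le n$. Let $\psi$ be a smooth bump supported in the ball of radius $1/2$, with $\psi(0)=1$. The function
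\[
f^\dagger(\alpha,u,x)=\sum_iw_i\,\psi\big(n^3(x-x_i)\big)
\]
interpolates the data. By Lemma \ref{lem:relu}(a,c), $\|f^\dagger\|_K\le n^{A_0}$. Since $g_n=S_nf^\dagger$, we have $f_T=(I-e^{-TS_n})f^\dagger$, so $\|f_T\|_K\le\|f^\dagger\|_K$.

(b) Energy dissipation gives $\|f_T\|_K^2\le T\cR_n(0)$, so $\E\|f_T\|_K^4\le CT^2$. By convexity, $\frac d{dT}\|f_T-f^*\|_K^2\le\cR_n(f^*)-\cR_n(f_T)$. Since $\cR_n(f_T)$ is nonincreasing,
\[
\cR_n(f_T)\le\cR_n(f^*)+\|f^*\|_K^2/T .
\]
Let $S=\E S_n$ and $g=\E g_n$. Up to a term independent of $f$, the difference $\cR(f)-\cR_n(f)$ equals $\langle f,(S-S_n)f\rangle-2\langle f,g-g_n\rangle$. Both $S_n$ and $g_n$ are averages of $n_\alpha$ independent blocks with bounded second moments. Hence $\E\|S-S_n\|_{\rm HS}^2+\E\|g-g_n\|_K^2\le C/n_\alpha$. By Cauchy--Schwarz,
\[
\E\cR(f_T)\le\cR(f^*)+\|f^*\|_K^2/T+CTn_\alpha^{-1/2},
\]
which proves the claim.
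\end{proof}

\section{A Resolution Barrier for Concatenation}

The barrier rests on the following inequality. We expand $f$ in powers of $\hat z$. The high powers are small in $L^2$ because two inputs are rarely close. The low powers extend holomorphically in $\alpha$, with growth that is only quadratic in the imaginary part.

\begin{proposition}[A Jackson Inequality for the Tangent Kernel]\label{prop:jackson}
Let $z=(\Lambda_W\alpha,v)$, where $0<\Lambda_W\le1$ and the random variables $\alpha\in[-1,1]^m$ and $v$ are independent, with $|v|\le B$. Let $\Psi(L)=\E e^{-L|v-v'|^2}$ for an independent copy $v'$. For all $k,L\ge1$ and all $f$ in the RKHS of $\Xi$,
\[
\|(I-\Pi_k)f\|_{L^2}\le C\|f\|_\Xi\Big(L^m\,e^{-c\min\{k,\,k^2/L\}}+\Psi(L)^{1/4}\Big),
\]
where $c,C$ depend only on $m,B,D,\varsigma$.
\end{proposition}

\begin{proof}
\emph{Step 1: expansion.} Insert $\Sigma_0=r_0r_0'\rho_0$ and the power series of $\kappa_0,\kappa_1$ into \eqref{eq:rec}. We obtain a countable expansion
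\begin{equation}\label{eq:series}
\Xi(z,z')=\sum_\iota a_\iota\,g_\iota(z)g_\iota(z')\,\rho_0^{\ell_\iota},\qquad a_\iota\ge0,
\end{equation}
where each $g_\iota$ is a monomial in $r_0^{\pm1},\dots,r_D^{\pm1}$. It converges absolutely, since $\sum_\iota a_\iota g_\iota(z)^2=\Xi(z,z)\le C$. Consequently
\[
f(z)=\sum_\iota\sqrt{a_\iota}\,g_\iota(z)\langle W_\iota,\hat z^{\otimes\ell_\iota}\rangle,\qquad\sum_\iota|W_\iota|^2=\|f\|_\Xi^2 .
\]
Let $L'=C_1L$, with $C_1\ge1$ fixed in Step 2. Split $f=f_{\rm lo}+f_{\rm hi}$ according to whether $\ell_\iota\le L'$.

\emph{Step 2: high powers.} The zeroth coordinate of $\hat z$ is bounded below. Hence $z$ is a Lipschitz function of $\hat z$, and $\rho_0\ge-1+c$. Since $1-\rho_0=|\hat z-\hat z'|^2/2$ and $|v-v'|\le2B$, we get $|\rho_0|\le e^{-c|v-v'|^2}$.

Let $\Xi_{\rm hi}$ be the part of \eqref{eq:series} with $\ell_\iota>L'$. By Cauchy--Schwarz, and for $C_1$ large, $|\Xi_{\rm hi}|\le C|\rho_0|^{L'}\le Ce^{-L|v-v'|^2}$. The squared norm of the map $(W_\iota)\mapsto f_{\rm hi}\in L^2$ is the operator norm of the integral operator with kernel $\Xi_{\rm hi}$. Bounding this by the Hilbert--Schmidt norm gives
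\begin{equation}\label{eq:hi}
\|f_{\rm hi}\|_{L^2}^2\le C\|f\|_\Xi^2\,\Psi(L)^{1/2}.
\end{equation}

\emph{Step 3: low powers.} Fix $v$ and let $0<y\le y_0$, where $y_0$ is a small constant. Replace $\alpha$ by $\zeta\in\mathbb C^m$ with $|\operatorname{Re}\zeta_j|<2$ and $|\operatorname{Im}\zeta_j|<2y$. Then
\[
r_d^2=1+\Lambda_W^2\sum_j\zeta_j^2+|v|^2+d\varsigma^2
\]
has real part in $[1/2,C]$ and imaginary part $O(y)$. So $r_d$, $g_\iota$ and $\hat z$ extend holomorphically, and $|r_d|^2\le\operatorname{Re}r_d^2+Cy^2$. With the Hermitian norm, it follows that
\begin{equation}\label{eq:second}
|\hat z|^2\le1+Cy^2,\qquad\varsigma^2+|r_d|^2\le(1+Cy^2)\,|r_{d+1}|^2 .
\end{equation}

Let $t=1-C_2y^2$. The sum $\sum_\iota a_\iota|g_\iota|^2t^{\ell_\iota}$ is the result of running \eqref{eq:rec} with $r_dr_d'$ replaced by $|r_d|^2$ and $\rho_0$ replaced by $t$. The correlations in this recursion are
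\[
\rho_0^*=t,\qquad\rho_{d+1}^*=\frac{\varsigma^2+|r_d|^2\kappa_1(\rho_d^*)}{|r_{d+1}|^2}.
\]
On $[0,1]$ we have $\kappa_1(\rho)\le1-(1-\rho)/2$. As long as $\rho_d^*\le1$, \eqref{eq:second} therefore gives
\[
1-\rho_{d+1}^*\ge c(1-\rho_d^*)-Cy^2 .
\]
Choose $C_2$ large in terms of the constants above and $D$, and then decrease $y_0$ so that $t\ge1/2$. All $\rho_d^*$ with $d\le D$ then lie in $[0,1]$. Hence every series converges and $\sum_\iota a_\iota|g_\iota|^2t^{\ell_\iota}\le C$. By Cauchy--Schwarz,
\[
|f_{\rm lo}(\zeta,v)|^2\le\|f\|_\Xi^2\Big(\frac{1+Cy^2}{t}\Big)^{L'}\sum_\iota a_\iota|g_\iota|^2t^{\ell_\iota}\le C\|f\|_\Xi^2\,e^{CLy^2}.
\]
The same bound holds for partial sums, so $f_{\rm lo}(\cdot,v)$ is holomorphic by Vitali's theorem.

\emph{Step 4: polynomial approximation.} The domain in Step 3 contains the product of Bernstein ellipses with parameter $e^y$. The tensor Chebyshev coefficient of $f_{\rm lo}(\cdot,v)$ with index $\nu$ is thus at most $C\|f\|_\Xi e^{CLy^2-y|\nu|_1}$. Summing over $|\nu|_1>k$ shows that $f_{\rm lo}(\cdot,v)$ is uniformly within
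\[
C\|f\|_\Xi\,y^{-m}e^{CLy^2-yk/2}
\]
of a polynomial of degree $k$. Take $y=c_1\min\{1,k/L\}$ with $c_1$ small, and combine this with \eqref{eq:hi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
The lazy kernel is dominated by a multiple of the product of the branch and trunk tangent kernels. On the event of Lemma \ref{lem:train}(a), each section $f_T(\cdot,\cdot,x)$ therefore has $\Xi$-norm at most $Cn^{A_0}$. Since $L\ge\log n$, we have $\log(nL)\le2L$, and so $\min\{k,k^2/L\}\ge\frac A2\log(nL)$ for $A\ge1$. Apply Proposition \ref{prop:jackson} to each section and integrate in $x$:
\[
\|(I-\Pi_k)f_T\|\le Cn^{A_0}\big(L^m(nL)^{-cA}+n^{-A/4}\big).
\]
This is at most $1/n$ for large $A$. Finally, $\|f_T-G\|\ge\|(I-\Pi_k)(f_T-G)\|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Fix $N$. For large $n$, the value $L=n^{1/N}$ is admissible in Theorem \ref{thm:barrier} and gives $k\le n^{1/N}$. By Markov's inequality, $\cR(f_{T_n})\le Cn^{-\theta}$ with probability at least $1/2$. This event meets the event of the theorem, so $\cE_{\lfloor n^{1/N}\rfloor}(G)\le Cn^{-\theta/2}+n^{-1}$. As $N$ is arbitrary, $\cE_k(G)$ decays faster than every power of $k$.

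On a cube where the density is bounded below, each $C^r$ norm of a polynomial is at most a power of its degree times its $L^2(\mu_\alpha)$ norm. This follows from the inequalities of Markov and Nikolskii, and it extends to Hilbert-valued polynomials by duality. Hence $\sum_i(\Pi_{2^{i+1}}-\Pi_{2^i})G$ converges in every $C^r$.
\end{proof}

\section{Power Laws for MNO}

\begin{proof}[Proof of Theorem \ref{thm:mno}]
Let $K_1$ be the single-task kernel, so that $K\succeq\Sigma(\alpha,\alpha')K_1$. By (ii), Markov's inequality and Lemma \ref{lem:train}(a), there is $\theta_1>0$ with the following property. For all large $R$ and all $\alpha$, some $g_\alpha$ satisfies
\[
\|g_\alpha\|_{K_1}\le R,\qquad\|g_\alpha-G[\alpha]\|_{L^2(\mu_u\otimes\mu_x)}\le CR^{-\theta_1}.
\]
We glue these functions with a partition of unity, as in the parallel construction of \cite{WS}. Take a grid $\{\alpha_p\}$ of mesh $\delta$ in $[-1,1]^m$ and a smooth nonnegative partition of unity $\{\phi_p\}$ at that scale. Put
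\[
f^*(\alpha,u,x)=\sum_p\phi_p(\alpha)\,g_{\alpha_p}(u,x).
\]
If $\beta$ is the H\"older exponent, then $\|f^*-G\|\le C(\delta^\beta+R^{-\theta_1})$. By Lemma \ref{lem:relu}(c), $\|f^*\|_K\le C\delta^{-2m-4}R$. Take $R$ and $\delta^{-1}$ to be small powers of $n_\alpha$, and apply Lemma \ref{lem:train}(b).

Now let $G[\alpha]$ be linear as in the last statement. Take a smooth partition of unity $\{\phi_p\}$ at scale $\delta$ on $\Omega_V$. Let $\lambda_p(u)$ be the average of $G[\alpha][u]$ over a cube of side $\delta$ in $\Omega_V$ that meets the support of $\phi_p$. Each $\lambda_p$ is a linear functional of norm at most $C\delta^{-d_V/2}$. The function $\sum_p\lambda_p(u)\phi_p(x)$ is within $C\delta$ of $G[\alpha]$, and its $K_1$-norm is at most $C\delta^{-C}$ by Lemma \ref{lem:relu}(a,c). Lemma \ref{lem:train}(b) gives (ii).
\end{proof}

\section{Sharp Rates for the Advection Equation}

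The upper bound for concatenation requires a function that oscillates in $\alpha$ and is nearly constant in $u$. The next two lemmas construct these factors in the same Gaussian space.

\begin{lemma}[Oscillating Factor]\label{lem:osc}
Fix $c_0>0$. For $k\ge1$ and $|j|\le k$ there is an odd function $H_j$ on $\R^2$ such that, for all $N$ and all $t\ge1$,
\[
\sup_{|v|\le1,\ v_0\ge c_0}\big|H_j(v)-e^{-\ii jv_1/v_0}\big|\le C_Nk^{-N},\qquad\|H_j\|_{\cG_t}\le Ct^{1/2}e^{Ck^2/t}.
\]
\end{lemma}

\begin{proof}
Let $\psi$ be smooth, odd, compactly supported in $\{v_0\ne0\}$, and equal to one on the set in the statement. Put $F(v)=\psi(v)e^{-\ii jv_1/v_0}$. Let $|\xi|\ge C_0k$ with $C_0$ large. On the support of $\psi$, the phase $(\xi\cdot v+jv_1/v_0)/|\xi|$ has gradient of length at least $1/2$ and uniformly bounded derivatives. Repeated integration by parts gives $|\mathcal FF(\xi)|\le C_N|\xi|^{-N}$. Let $H_j$ be the part of $F$ with frequencies $|\xi|\le C_0k$. The first bound follows by Fourier inversion, and the second from \eqref{eq:gauss}.
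\end{proof}

\begin{lemma}[Nearly Constant Factor]\label{lem:const}
Let $\mathcal C=\{v\in\ell^2:\sum_{j\ge J}v_j^2\le B^2J^{-2s}\text{ for all }J\ge1\}$. For $h\ge1$ and $t=h^{2s+1}$, there is an even function $\chi\in\cG_t$ with $1-e^{-h}\le\chi\le1$ on $\mathcal C$ and $\|\chi\|_{\cG_t}\le e^{Ch}$.
\end{lemma}

\begin{proof}
Let $a=2s+2$ and $w_j=\log(1+(j/h)^a)$. For $E>0$, let $\mathcal I$ be the finite set of multi-indices $\nu$ with $\sum_jw_j\nu_j\le E$. Define
\[
\chi(v)=e^{-t|v|^2/2}\sum_{\nu\in\mathcal I}\prod_j\frac{(tv_j^2/2)^{\nu_j}}{\nu_j!}=\mathbb P\Big(\sum_jw_jX_j\le E\Big),
\]
where the $X_j$ are independent Poisson variables with means $tv_j^2/2$.

Expanding the Gaussian kernel shows that the functions $e^{-t|v|^2/2}\prod_j(\sqrt t\,v_j)^{\nu_j}/\sqrt{\nu_j!}$ form an orthonormal basis of $\cG_t$. The nonzero coefficients of $\chi$ in this basis are $\prod_j\sqrt{(2\nu_j)!}/(2^{\nu_j}\nu_j!)\le1$. Hence
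\[
\|\chi\|_{\cG_t}^2\le|\mathcal I|\le e^E\prod_j(1-e^{-w_j})^{-1}=e^E\prod_j\big(1+(h/j)^a\big)\le e^{E+Ch}.
\]

Let $\lambda=s/a<1$. Then $e^{\lambda w_j}-1\le\min\{(j/h)^a,(j/h)^s\}$. For $v\in\mathcal C$, summing over dyadic blocks of indices gives
\[
t\sum_jv_j^2(e^{\lambda w_j}-1)\le Cth^{-2s}\sum_{i\ge0}\min\big\{(2^i/h)^2,(2^i/h)^{-s}\big\}\le Ch .
\]
Chernoff's bound yields $1-\chi(v)\le e^{-\lambda E+Ch}$. Take $E$ to be a large multiple of $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:advection}]
\emph{Part 1.} We first bound $\cE_k(G)$. If $|j|\ge Ck$, the interval $[-1/2,1/2]$ contains at least $\max\{2k,c|j|\}$ disjoint periods of $\cos j\alpha$. A real polynomial of degree $k$ changes sign in at most $k$ of them. On each of the others, its squared $L^2$ distance from $\cos j\alpha$ is at least $\pi/(2|j|)$. The density $p$ is bounded below on this interval. So $e^{-\ii j\alpha}$ has distance at least $c$ from the polynomials of degree $k$ in $L^2(\mu_\alpha)$. By orthogonality in $x$,
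\begin{equation}\label{eq:Ek}
\cE_k(G)^2\ge c\sum_{|j|\ge Ck}\E|u_j|^2\ge ck^{-2s}.
\end{equation}

Let $h=\lceil C_1\log n\rceil$. If $q<h$, the model does not see the coefficients $u_j$ with $|j|>q$, which are centered and independent of what it does see. Its error is then at least $ch^{-2s}$, which suffices.

If $q\ge h$, take $L=\Lambda^2h^{2s+1}$. By independence, $\Psi(L)$ is a product over frequencies. Each frequency $j\le h$ contributes a factor at most $e^{-c}$, because $L\Lambda^{-2}j^{-2s-1}\ge1$. Thus $\Psi(L)\le e^{-ch}\le n^{-A}$ for $C_1$ large. Theorem \ref{thm:barrier} applies with $k\le C\Lambda(\log n)^{s+1}$. Since $\Lambda^s\le\sqrt n$, the term $1/n$ is negligible against $k^{-s}$, and \eqref{eq:Ek} gives the claim.

\emph{Part 2.} Let $h\ge1$, $t=h^{2s+1}$ and $k=\lfloor h^{s+1}\rfloor$, so that $k^2/t\le h$. For $z=(\alpha,u)$, write $\hat z=(v_0,v_1,v')$. Then $v_0\ge c_0$ and $v_1/v_0=\alpha$. In the real Fourier basis, $v'$ belongs to the set $\mathcal C$ of Lemma \ref{lem:const} for a suitable $B$. Define
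\[
f^*(\alpha,u,x)=\operatorname{Re}\sum_{0<|j|\le k}u_j\,H_j(v_0,v_1)\,\chi(v')\,e^{\ii jx}.
\]
The product $H_j\chi$ is odd and has $\cG_t$-norm at most $e^{Ch}$, and $u_j$ is a bounded linear functional of $z$. Lemma \ref{lem:relu}(b,c) gives $\|f^*\|_K\le e^{C_2h}$. Moreover,
\[
\|f^*-G\|\le C(k^{-s}+e^{-h})\le Ch^{-s(s+1)}.
\]
Take $h=(\log n_\alpha)/(16C_2)$ and apply Lemma \ref{lem:train}(b).

\emph{Part 3.} The truncation $\sum_{0<|j|\le k}e^{-\ii j\alpha}u_je^{\ii jx}$ is within $Ck^{-s}$ of $G$. By Lemma \ref{lem:relu}(a,c), its norm for the MNO kernel is at most $Ck^{11}$. Take $k$ to be a small power of $n_\alpha$ and apply Lemma \ref{lem:train}(b). The same argument applies for a fixed $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
For the lower bound, suppose that $\Lambda_U=1$. Condition on the test descriptor being constant and the test input being of the form $3+u$. This has probability $1/4$, and the target then equals $G^1$. The branch input is $(\Lambda_W\alpha,3+u)$, and the shift does not change $\Psi$. By Lemma \ref{lem:train}(a), the trained model has norm at most $n^{A_0}$. Proposition \ref{prop:jackson} applies to the conditional law, uniformly in $\Lambda_W$. The proofs of Theorem \ref{thm:barrier} and of Theorem \ref{thm:advection}(1) now give the bound. If $\Lambda_W=1$, exchange the roles of $\alpha$ and $u$.

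For MNO, identify $\alpha$ with $(\bar\alpha,\alpha-\bar\alpha)$ and write $\hat\alpha=(v_0,v_1,v')$. For $|j|\le k$ and $t=k^2$, set
\[
\phi_j(\alpha)=e^{-3\ii j}+\big(H_j-e^{-3\ii j}H_0\big)(v_0,v_1)\,e^{-t|v'|^2/2}.
\]
The last factor is a kernel section of $\cG_t$, so it has norm one. Lemmas \ref{lem:relu} and \ref{lem:osc} give $\|\phi_j\|_\Sigma\le Ck^C$. On constant functions $v'=0$. On the other mixture component $\bar\alpha=3$, so the bracket is $O(k^{-N})$. In both cases $\phi_j(\alpha)=e^{-\ii j\bar\alpha}+O(k^{-N})$. Let $\alpha_j$ denote the Fourier coefficients of $\alpha$. Then
\[
\operatorname{Re}\sum_{0<|j|\le k}\big(\phi_j(\alpha)\,u_j+\alpha_j\,\phi_j(u)\big)e^{\ii jx}
\]
is within $Ck^{-s}$ of $G$ and has norm at most $Ck^C$. Lemma \ref{lem:train}(b) concludes the proof.
\end{proof}

\section{A Separation at Finite Width}

The following estimate applies to every bounded rotation-invariant kernel, with no smoothness assumption. This is what allows finite widths.

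\begin{lemma}[Gram Matrices Hide the Target]\label{lem:gram}
Let $\omega$ be large and $q\ge\omega^\gamma$. Let $z=(\alpha,P_qu)$, and let $z'$ be built from an independent copy $(\alpha',u')$. For every bounded measurable $F:\R^3\to\R$,
\[
\Big|\E\Big[F\big(|z|^2,\langle z,z'\rangle,|z'|^2\big)\,\big\langle G^\omega[\alpha][u],G^\omega[\alpha'][u']\big\rangle_{L^2(\mu_x)}\Big]\Big|\le C\|F\|_\infty\,e^{-c\omega^\gamma}.
\]
\end{lemma}

\begin{proof}
The inner product equals $\sum_{j\ne0}u_j\overline{u_j'}e^{-\ii j\omega(\alpha-\alpha')}$. Let $\mathfrak m_j$ be the complex measure on $\R^3$ obtained by weighting the law of $(\alpha,u,\alpha',u')$ with the $j$th term and pushing it forward to $(|z|^2,\langle z,z'\rangle,|z'|^2)$. These measures are supported in a fixed bounded set. By Fourier inversion, it suffices to show that their Fourier transforms have $L^1$ norm at most $C|j|^{-2s-1}e^{-c\omega^\gamma}$.

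For $S\in\R^3$, put $Q_S(a,a')=S_1a^2+S_2aa'+S_3a'^2$. Let $\varphi(S)=\E e^{\ii Q_S(\xi,\xi')}$, where $\xi,\xi'$ are independent and uniform on $[-1,1]$. By independence, the Fourier transform of $\mathfrak m_j$ at $S$ has modulus at most
\begin{equation}\label{eq:factor}
C|j|^{-2s-1}\,\Big|\E e^{\ii Q_S(\alpha,\alpha')-\ii j\omega(\alpha-\alpha')}\Big|\prod_{1\le i\le q,\ i\ne|j|}\big|\varphi\big(\tfrac12i^{-2s-1}S\big)\big|^2 .
\end{equation}
The form $Q_S$ has an eigenvalue of modulus at least $c|S|$. Van der Corput's lemma along the corresponding direction gives $|\varphi(S)|\le C(1+|S|)^{-1/2}$. Also $\varphi$ is continuous and $|\varphi(S)|<1$ for $S\neq0$, so $\sup_{|S|\ge1/2}|\varphi(S)|<1$. Four of the indices $i\le5$ in \eqref{eq:factor} together contribute at most $C(1+|S|)^{-4}$, which is integrable on $\R^3$. It remains to find a factor $Ce^{-c\omega^\gamma}$ for every $S$.

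If $|S|\ge\sqrt\omega$, then $i^{-2s-1}|S|\ge1$ for all $i\le\omega^\gamma$. The indices $5<i\le\omega^\gamma$ with $i\ne|j|$ supply the required factor.

If $|S|\le\sqrt\omega$, we integrate by parts $N$ times in $\alpha$. Cauchy's estimate on discs of radius $c(1-|\alpha|)$ gives the standard bound $\|p^{(i)}\|_\infty\le C(CN^2)^i$ for $i\le N$. On discs of radius $\omega^{-1/2}$, it gives $|\partial_\alpha^ie^{\ii Q_S}|\le C(N\sqrt\omega)^i$ for $i\le N$. By Leibniz's rule, the expectation in \eqref{eq:factor} has modulus at most
\[
C\Big(\frac{CN^2+N\sqrt\omega}{\omega}\Big)^N .
\]
For $N=\lfloor c_1\sqrt\omega\rfloor$ with $c_1$ small, this is at most $Ce^{-c\sqrt\omega}$. Since $\gamma<1/2$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
A gradient flow with learning rates at most $M$ satisfies $|\dot\vartheta_t|^2\le-M\frac d{dt}\cR(\vartheta_t)$. By Cauchy--Schwarz,
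\begin{equation}\label{eq:energy}
|\vartheta_t-\vartheta_0|^2\le Mt\,\big(\cR(\vartheta_0)-\cR(\vartheta_t)\big).
\end{equation}

\emph{Part 1.} If $q<\omega^\gamma$, the unseen modes force an error of at least $c\omega^{-2s\gamma}\ge c\omega^{-1/2}$. Assume $q\ge\omega^\gamma$, and choose $\delta=e^{-c_0\omega^\gamma}$ so that the exponential in Lemma \ref{lem:gram} equals $\delta^4$. Below, the exponents $C$ depend only on $D$ and $s$. Let $w$ denote the branch parameters and $w_0$ their initial value. Define the correlations
\[
\Gamma(w)=\E_{\alpha,u}\big[b(z;w)\otimes G^\omega[\alpha][u]\big],\qquad\Gamma'=\E_{\alpha,u}\big[D_wb(z;w_0)\otimes G^\omega[\alpha][u]\big].
\]
They take values in tensor products of a Euclidean space with $L^2(\mu_x)$, and we use the Hilbert norms of these spaces.

\emph{The correlations are small at initialization.} Consider the kernels
\[
\E_{w_0}\langle b(z;w_0),b(z';w_0)\rangle\qquad\text{and}\qquad\E_{w_0}\langle D_wb(z;w_0),D_wb(z';w_0)\rangle .
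\]
They are bounded by $M^C$ on the support of the data. Rotating $z$ and the rows of the first weight matrix together preserves $b$ and the law of $w_0$, and acts on $D_wb$ by an isometry. Both kernels are therefore functions of $(|z|^2,\langle z,z'\rangle,|z'|^2)$. Lemma \ref{lem:gram} gives $\E|\Gamma(w_0)|^2+\E|\Gamma'|^2\le M^C\delta^4$. By Markov's inequality, with probability at least $1-1/M$,
\begin{equation}\label{eq:init}
|\Gamma(w_0)|+|\Gamma'|\le M^C\delta^2 .
\end{equation}

\emph{They remain small nearby.} With probability at least $1-1/M$, all initial parameters are at most $M^2$ in modulus. On the unit ball around $\vartheta_0$, the trunk output is then bounded by $M^C$, and all branch preactivations are $M^{C_1}$-Lipschitz in $w$. For each fixed activation pattern, $b$ is a polynomial in $w$ whose first and second derivatives are bounded by $M^C$.

Let $\mathcal Z$ be the set of $z$ for which some initial preactivation has modulus at most $M^{C_1}\delta$. Each preactivation contains an independent bias whose density is at most $M$. The expected measure of $\mathcal Z$ is therefore at most $M^C\delta$. With probability at least $1-1/M$, its measure obeys the same bound with a larger $C$.

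Let $|w-w_0|\le\delta$ and consider the remainder $b(z;w)-b(z;w_0)-D_wb(z;w_0)(w-w_0)$. For $z\notin\mathcal Z$ the activation pattern does not change, so the remainder is at most $M^C\delta^2$. For $z\in\mathcal Z$ it is at most $M^C\delta$. Together with \eqref{eq:init}, this gives
\[
|\Gamma(w)|\le M^C\delta^2\qquad\text{whenever }|w-w_0|\le\delta .
\]

\emph{The flow is trapped.} Let $f_\vartheta$ be the network, so that $f_{\vartheta_0}=0$. If $|\vartheta-\vartheta_0|\le\delta$, then $|\Theta|\le\delta$, and
\[
\cR(\vartheta_0)-\cR(\vartheta)\le2\langle f_\vartheta,G^\omega\rangle\le2|\Theta|\,\sup_x|\tau(x)|\,|\Gamma(w)|\le M^C\delta^3 .
\]
If the flow first reaches distance $\delta$ at time $t$, then \eqref{eq:energy} gives $\delta^2\le tM^{C+1}\delta^3$. Choose the constant $c$ in the definition of $M$ so small that $M^{C+2}\delta<1$. Then $t>M$. Up to time $M$ the error therefore decreases by at most $M^C\delta^3\le1/M$. Since $\|G^\omega\|$ is a positive constant independent of $\omega$, both claims follow.

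\emph{Part 2.} Take $q=\lceil\omega^{1/s}\rceil$. Let each subnetwork have width $P$ and the form $y\mapsto\sqrt{2/P}\,\mathrm{ReLU}(W(1,y))$, where $W$ is initially standard Gaussian. Let $w$ collect the three matrices and put $\Phi_w=l\otimes b\otimes\tau$, so that the network is $\langle\Theta,\Phi_w\rangle$.

The mean of the random kernel $\langle\Phi_{w_0},\Phi_{w_0}'\rangle$ is the product $K$ of three conjugate kernels with $D=1$ and $\varsigma=0$. Let $\cK_P$ and $\cK$ be the corresponding integral operators on $L^2$. Each factor of the random kernel is an average of $P$ independent terms with bounded variance. Hence $\E\|\cK_P-\cK\|_{\rm HS}^2\le C/P$. With probability at least $1-C/\omega$, we have $\|\cK_P-\cK\|_{\rm HS}\le\sqrt{\omega/P}$, and the initial $L^2$ norms of $l,b,\tau$ are at most $\sqrt\omega$. We work on this event. The exponents $C$ below do not depend on $P$.

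The truncation $f$ of $G^\omega$ to $|j|\le q$ satisfies $\|f-G^\omega\|\le C/\omega$. By Lemma \ref{lem:relu}, $\|f\|_K\le\omega^C$. Let $E_\lambda$ be the spectral projection of $\cK$ onto $(\lambda,\infty)$. Since $\|(I-E_\lambda)f\|\le\sqrt\lambda\,\|f\|_K$, we may choose $\lambda=\omega^{-C}$ with $\|(I-E_\lambda)G^\omega\|\le C/\omega$. Put
\[
g=\cK^{-1}E_\lambda G^\omega,\qquad\Theta^*=\E_{\alpha,u,x}[g\,\Phi_{w_0}].
\]
Then $\|g\|\le\omega^C$, $|\Theta^*|\le\omega^{C_3}$ for some $C_3$, and $\langle\Theta^*,\Phi_{w_0}\rangle=\cK_Pg$. Therefore
\[
\|\langle\Theta^*,\Phi_{w_0}\rangle-G^\omega\|\le C/\omega+\omega^CP^{-1/2}.
\]

Let $T=\omega^{2C_3+2}$ and $P\ge T$. For $t\le T$, \eqref{eq:energy} with unit learning rates gives $|w_t-w_0|\le C\sqrt T$. Each of $l,b,\tau$ thus changes by at most $C\sqrt{T/P}$, and $\|\Phi_{w_t}-\Phi_{w_0}\|\le C\omega\sqrt{T/P}$. If $P$ is a sufficiently large power of $\omega$, it follows that $\cR(\Theta^*,w_t)\le C\omega^{-2}$ for all $t\le T$.

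Finally, $\cR$ is smooth and convex in $\Theta$, so
\[
\tfrac12\tfrac d{dt}|\Theta_t-\Theta^*|^2\le\cR(\Theta^*,w_t)-\cR(\vartheta_t).
\]
Integrating and using that $\cR(\vartheta_t)$ is nonincreasing, we obtain, for all $t\ge T$ and large $\omega$,
\[
\cR(\vartheta_t)\le C\omega^{-2}+\frac{|\Theta^*|^2}{2T}\le\omega^{-1}.\qedhere
\]
\end{proof}

\end{document}
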